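# THE NUMBER OF HIDDEN QUANTITATIVE VARIABLES NEEDED TO EXPLAIN ALL ASSOCIATIONS IN A MIXED GRAPHICAL MODEL

Claude

*Autonomous unpublished manuscript*

Let $m$ hidden continuous vertices be added to an undirected marked graph and joined to each other and to all other vertices. We ask how large $m$ must be for every conditional Gaussian distribution of the observed variables to be exactly a marginal of the enlarged graphical model. Suppose that $q$ continuous and $n$ discrete variables are observed, that the latter form a table with $N$ cells, and that the graph allows $R$ log-linear parameters for this table. If $N/R\to\infty$ and the complete sets of discrete vertices have size $O(n^{1/3})$, as they do for any fixed graph, the answer is asymptotic to $\{(q+1)(q+2)N/R\}^{1/2}$. This is what a count of parameters demands, and it is achieved with hidden variables whose conditional covariance matrices are arbitrarily close to being equal. For two-way tables we determine the number to within six, and for square tables to within two.

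*Key words and phrases.* Association models, conditional Gaussian distributions, contingency tables, factor analysis, latent variables, local independence, marginalization.

**1. Introduction.** This article is concerned with how much association between observed variables can be ascribed to a given number of unobserved quantitative variables. The setting is that of the graphical models for conditional Gaussian (CG) distributions of Lauritzen and Wermuth (1989). Integrating out continuous variables preserves the CG form but may destroy the Markov property. We ask how many must be integrated out before no restriction at all remains.

For an illustration, think of a table that classifies fathers and sons by 100 occupations, and of the hypothesis that the two occupations are independent given $m$ quantitative traits. Lauritzen and Wermuth noticed that a single trait with constant conditional variance leads to the multiplicative association model of Goodman (1979). With $m$ traits and a constant conditional covariance matrix, the matrix of log odds ratios has rank at most $m$, so almost every table needs 99 traits.

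The graph, however, also permits the covariance matrix to vary between cells. We shall see that eleven traits then reproduce every positive table exactly, even if the variation is required to be arbitrarily small. Almost every table needs at least nine.

The models themselves are not new. Association models of higher rank are treated by Goodman (1985). Anderson and Vermunt (2000), whose work is closest to ours, derived log-multiplicative models from CG-distributions with latent continuous variables, allowing both constant and varying covariances. For the correspondence between pairwise interactions and Gaussian hidden variables with constant covariance, see Marsman et al. (2018) and Bulso and Roudi (2021). We know of no earlier determination of the number of variables needed when the covariances vary.

A count of parameters gives a lower bound, as it does in factor analysis [Ledermann (1937)]. Such bounds can be far from sufficient. Some covariance matrices of order $q$ need $q-1$ factors [Guttman (1958)]. Some distributions of $n$ binary variables need $2^{n-1}$ latent classes, where the count suggests $2^n/(n+1)$ [Montúfar (2013)]. For conditionally independent binary hidden variables, Montúfar and Rauh (2017) showed that the count multiplied by a factor of order $\log n$ suffices to approximate all distributions. In the CG case we obtain exact representations, and the count is asymptotically correct, constant included, provided the discrete cliques are not too large.

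Section 2 gives the models and the lower bound, and Section 3 reduces exact representation to a problem in linear algebra. Two-way tables are treated in Section 4 and the main result is in Section 5. The combinatorial part of its proof occupies the two appendices.

Several devices used there have precedents. The recursions of Section 3 are a variant of algebraic branching programs [Nisan (1991)]. Dividing a table into small stars in order to meet a counting bound goes back to Lupanov (1958), and related coverings are used by Montúfar and Rauh (2017). Products of pairs of auxiliary variables yield a square-root saving for minima of quadratic functions of binary variables in Anthony, Boros, Crama and Gruber (2017).

**2. CG-distributions with hidden variables.** Let $\mathcal G$ be an undirected marked graph with discrete vertices $\Delta$ and continuous vertices $\Gamma$, where $|\Delta|=n$ and $|\Gamma|=q\ge0$. The variable $\delta\in\Delta$ has a set $\mathcal I_\delta$ of $r_\delta\ge2$ levels. We write $\mathcal I_a=\prod_{\delta\in a}\mathcal I_\delta$, $\mathcal I=\mathcal I_\Delta$ and $N=|\mathcal I|$. The observed vector $X$ has values $x=(i,y)\in\mathcal I\times\mathbb R^\Gamma$. A CG-distribution has density

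$$f(i,y)=\exp\{g(i)+h(i)^{\mathrm T}y-\tfrac12y^{\mathrm T}K(i)y\}$$

with $K(i)$ positive definite, and it is *homogeneous* if $K$ is constant. For $q=0$ it is just a positive table.

Let $\mathcal Q$ be the space of functions of $x$ that for each $i$ are polynomials of degree at most two in $y$. It contains all CG log densities and has dimension $N\binom{q+2}2$.

A function of $i$ is *local* if it depends only on $i_a$ for some complete $a\subseteq\Delta$. The local functions span a space $L$ of dimension

$$R=\sum_{a\subseteq\Delta\text{ complete}}\ \prod_{\delta\in a}(r_\delta-1),$$

where the empty set contributes 1.

Form $\mathcal G^{(m)}$ by adding $m$ continuous vertices, adjacent to each other and to all vertices of $\mathcal G$. The corresponding hidden vector $W$ has values $w\in\mathbb R^m$. A distribution of $X$ is *explained by $m$ variables* if it is the marginal of a $\mathcal G^{(m)}$-Markovian CG-distribution of $(X,W)$. When $\mathcal G$ has no edges, the Markov property says that the observed variables are mutually independent given $W$. We denote by $m^*$ the least $m$ for which every CG-distribution of $X$ is explained by $m$ variables.

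The conditional covariance matrix $C(i)$ of $W$ given $X=(i,y)$ does not depend on $y$. A distribution is explained *almost homogeneously* by $m$ variables if, for every $\eta>0$, it has an explanation with

$$C(i)\le(1+\eta)\,C(i')\qquad\text{for all }i,i'\in\mathcal I,$$

in the usual order of symmetric matrices.

By Proposition 3.1 of Lauritzen and Wermuth (1989), a CG-distribution is Markovian if and only if its log density has an expansion into discrete, linear and quadratic interaction terms, each involving only a complete set of vertices. We use this in two ways. First, a $\mathcal G^{(m)}$-Markovian CG-distribution has all entries of $g$, $h$ and $K$ in $L$. Second, call $E(x,w)$ an *energy* if it is a sum of terms of the following kinds:

1. a local function of $i$ times a polynomial of degree at most two in $w$;
2. a constant multiple of $y_\gamma^2$ or of $y_\gamma w_k$.

If $E$ is an energy and $\exp(-E)$ is a probability density, then it is a $\mathcal G^{(m)}$-Markovian CG density. Here positive definiteness follows from integrability.

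Throughout we put

$$\mu=\{(q+1)(q+2)N/R\}^{1/2}.$$

Null sets refer to Lebesgue measure on the cell probabilities, means and covariances.

PROPOSITION 2.1. *The CG-distributions explained by $m$ variables form a null set unless*

$$R\binom{q+m+2}2-\binom{m+2}2+1\ \ge\ N\binom{q+2}2. \tag{2.1}$$

*In particular, they form a null set if $m<\mu-q-\frac32$.*

PROOF. The joint characteristics $(g,h,K)$ have $\binom{q+m+2}2$ distinct entries, all in $L$. An invertible affine transformation of $W$ preserves this property and the marginal of $X$. We may therefore assume that, in one fixed cell, the hidden block of $K$ is the identity and the hidden part of $h$ is zero. This fixes $\binom{m+2}2-1$ parameters and leaves the number on the left of (2.1).

The logarithm of the integral over $w$ is a smooth function of these parameters with values in $\mathcal Q$. If (2.1) fails, its image is null in $\mathcal Q$. We have imposed no normalization, so the image is invariant under addition of constants, and the first assertion follows from Fubini's theorem. Finally, (2.1) implies $(q+m+\frac32)^2\ge(q+m+1)(q+m+2)\ge\mu^2$. □

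We shall follow two examples, both with $q=0$ and no edges in $\mathcal G$:

1. a two-way table;
2. a table with $n\ge3$ variables.

In both, the marginal probabilities satisfy

$$\log p(i)=g(i)+\tfrac12h(i)^{\mathrm T}K(i)^{-1}h(i)-\tfrac12\log\det\{K(i)/2\pi\}, \tag{2.2}$$

where $g$, $h$ and $K$ are sums of functions of one variable each. Suppose $K$ is constant. In example 1 the interaction is then $h_1(i_1)^{\mathrm T}K^{-1}h_2(i_2)$, so almost every table needs $\min(r_1,r_2)-1$ hidden variables. In example 2 no three-factor interaction can occur, whatever the value of $m$.

With varying $K$ such interactions do occur. Let $\varphi(\cdot\,;\xi,\sigma^2)$ be the normal density, and let $u_k$ be a function of $i_k$, with $|u_2|<1$. Then

$$\exp(u_1u_2u_3)=\iint\varphi(w_1;u_1,1)\,\varphi(w_2;u_2w_1,1-u_2^2)\,\exp(u_3w_2-\tfrac12u_3^2)\,dw_1\,dw_2,$$

and each factor of the integrand involves only one discrete variable. Treating interactions one at a time in this way is wasteful, however. To approach (2.1), almost every pair of hidden variables must carry about $R$ useful parameters.

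**3. Attainable scores.** We shall first concentrate $W$ near prescribed functions of $X$, and then use the interactions between the hidden variables to adjust the marginal.

A *score* is a function of $x$ that is affine in $y$ for each $i$. For a list of scores $z=(z_1,\dots,z_m)$, let $\langle z\rangle$ be the linear span of $1,z_1,\dots,z_m$. The list is *saturating* if $\mathcal Q$ is spanned by the products $\ell uu'$ with $\ell$ local and $u,u'\in\langle z\rangle$.

The list is *attainable* if there is a sequence of energies

$$E_\nu(x,w)=E_\nu^0(x)+\{w-z^\nu(x)\}^{\mathrm T}H_\nu(i)\{w-z^\nu(x)\}, \tag{3.1}$$

with $H_\nu(i)$ positive definite, such that for all $x=(i,y)$,

$$E_\nu^0(x)\to0,\qquad z^\nu(x)\to z(x),\qquad H_\nu(i)^{-1}\to0.$$

It is *evenly attainable* if also $H_\nu(i)\le\{1+o(1)\}H_\nu(i')$ for all $i,i'$. The functions $E_\nu^0$ lie in $\mathcal Q$ and the coordinates of $z^\nu$ are scores, so all these limits take place in spaces of finite dimension.

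LEMMA 3.1. *Let $E_\nu$ be as above, and let $F(x,w)$ be, for each $i$, a polynomial of degree at most two in $(y,w)$. For large $\nu$, the function $E_\nu+F$ is strictly convex in $w$. Its minimizer tends to $z(x)$, its minimum tends to $F(x,z(x))$, and the matrix of its quadratic part in $w$ lies between $\{1-o(1)\}H_\nu(i)$ and $\{1+o(1)\}H_\nu(i)$. For each $x$, this holds uniformly when the coefficients of $F$ are bounded.*

PROOF. With $v=w-z^\nu(x)$, write $F=F(x,z^\nu(x))+2b^{\mathrm T}v+v^{\mathrm T}Av$, where $b$ and $A$ are bounded. The quadratic part has matrix $H_\nu+A$, and the smallest eigenvalue of $H_\nu$ tends to infinity. The minimum is attained at $v=-(H_\nu+A)^{-1}b$ and equals

$$E_\nu^0(x)+F(x,z^\nu(x))-b^{\mathrm T}(H_\nu+A)^{-1}b.$$

All the assertions follow. □

Although attainability is defined by limits, it leads to exact representations.

PROPOSITION 3.2. *If a list of $m$ scores is attainable and saturating, every CG-distribution of $X$ is explained by $m$ variables. If the list is evenly attainable, every such distribution is explained almost homogeneously by $m$ variables.*

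PROOF. Each product $\ell uu'$ arises from an energy by substituting $w=z(x)$. Since $z$ is saturating, there is a linear map $\theta\mapsto F_\theta$ from $\mathcal Q$ to the energies with $F_\theta(x,z(x))=\theta(x)$.

Take a norm on $\mathcal Q$ and let $U$ be its closed unit ball. By Lemma 3.1 we can fix $\nu$ so that, for all $\theta\in U$, the energy $E_\nu+F_\theta$ has positive definite matrices $H_\theta(i)$ in $w$, and its minimum $E_\theta^0\in\mathcal Q$ satisfies $\|E_\theta^0-\theta\|\le\frac12$. Both depend continuously on $\theta$.

Let $f$ be a CG density and define, for $t>0$,

$$\begin{aligned}\Phi(\theta)&=\frac1t\log f-\frac1t\log\int\exp\{-t(E_\nu+F_\theta)\}\,dw\\&=E_\theta^0+\frac1t\log f+\frac1{2t}\log\det(tH_\theta/\pi).\end{aligned}$$

This is an element of $\mathcal Q$. As $t\to\infty$, the last two terms tend to zero uniformly on $U$. For large $t$, the continuous map $\theta\mapsto\theta-\Phi(\theta)$ therefore sends $U$ into itself, and by Brouwer's theorem it has a fixed point. At that point $\Phi(\theta)=0$, that is,

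$$\int\exp\{-t(E_\nu+F_\theta)\}\,dw=f.$$

The integrand is thus a probability density, and $t(E_\nu+F_\theta)$ is an energy. This proves the first assertion.

Since $C(i)=\{2tH_\theta(i)\}^{-1}$, the second follows from Lemma 3.1 if $\nu$ is taken large enough at the outset. □

It remains to find attainable lists. The list $(y_\gamma,\ \gamma\in\Gamma)$, which is empty if $q=0$, is evenly attainable by $E_\nu=\nu\|w-y\|^2$. A *step* appends to a list $z$ one score of the form

$$z'=\sum_j\ell_ju_j,\qquad \ell_j\text{ local},\quad u_j\in\langle z\rangle,\quad u_ju_k\equiv0\ \text{ for }j\ne k. \tag{3.2}$$

In particular, multiplying a member of $\langle z\rangle$ by a local function takes one step.

PROPOSITION 3.3. *A step preserves attainability and even attainability.*

PROOF. Write $u_j=U_j(z)$ with $U_j$ an affine function on $\mathbb R^m$, and put

$$Z(i,w)=\sum_j\ell_j(i)U_j(w),\qquad F(i,w)=\sum_j\ell_j(i)^2U_j(w)^2-Z(i,w)^2.$$

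By (3.2), $F(i,z(x))=0$. With a new hidden coordinate $w'$, the function

$$(w'-Z)^2+F=w'^2-2w'Z+\sum_j\ell_j^2U_j^2$$

is an energy. Fix $c>0$ and consider $E_\nu+c\{(w'-Z)^2+F\}$. Minimizing over $w'$ gives $w'=Z$ and leaves $E_\nu+cF$. By Lemma 3.1, the joint minimum tends to 0 and the joint minimizer tends to $(z,z')$ as $\nu\to\infty$.

The matrix of the quadratic part in $(w,w')$ has the form

$$\begin{pmatrix}H_\nu(i)+O(1)&O(1)\\O(1)&c\end{pmatrix}.$$

Multiplied on both sides by $\operatorname{diag}\{H_\nu(i),c\}^{-1/2}$, it tends to the identity. It therefore lies between $1-o(1)$ and $1+o(1)$ times $\operatorname{diag}\{H_\nu(i),c\}$. Letting $c=1,2,\dots$, with $\nu=\nu(c)$ increasing fast enough, gives the required sequence in both cases. □

We say that a function is *obtained* when it belongs to the span $\langle z\rangle$ of the current list. A function of $i$ is *additive* if it is a sum of integer-valued functions of one variable each.

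LEMMA 3.4. *Let $u\in\langle z\rangle$.*

(i) *A product $u\prod_{\delta\in\Delta}\ell_\delta(i_\delta)$ is obtained in $n$ steps.*

(ii) *If $\psi$ is additive, all the functions $u\,1[\psi\equiv k\bmod b]$, $0\le k<b$, are obtained in $nb$ steps.*

(iii) *For $A\subseteq\Delta$, all products of $u$ with functions of $i_A$ are obtained in $|\mathcal I_A|-1$ steps.*

PROOF. Part (i) is immediate. For (ii), write $\psi=\psi_1+\dots+\psi_n$ and $u_{jk}=u\,1[\psi_1+\dots+\psi_j\equiv k]$. Then

$$u_{jk}=\sum_{k'}1[\psi_j\equiv k-k']\,u_{j-1,k'},$$

which has the form (3.2). For (iii), fix a reference level of each variable. The functions $\prod_{\delta\in a}1[i_\delta=k_\delta]$, with $a\subseteq A$ and no $k_\delta$ a reference level, form a basis for the functions of $i_A$. In order of increasing $|a|$, each but the first is a local multiple of an earlier one. □

Applying (iii) with $A=\Delta$ to $u=1$ and to each $u=y_\gamma$ gives a saturating list. Thus $m^*$ is finite for every graph.

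**4. Two-way tables.** In example 1 we have $R=r_1+r_2-1$, and (2.1) reads

$$\binom{m+2}2\ge\frac{r_1r_2-1}{r_1+r_2-2}. \tag{4.1}$$

Let $m_0$ be the least nonnegative integer satisfying (4.1).

PROPOSITION 4.1. *For two nonadjacent discrete variables and $q=0$,*

$$m_0\le m^*\le m_0+6.$$

*If $r_1=r_2$, every positive table is explained almost homogeneously by $m_0+2$ variables.*

PROOF. The lower bound is Proposition 2.1. Denote the cells by $(i,j)$, with $0\le i<r_1$ and $0\le j<r_2$, and let $D=\lceil r_1r_2/(r_1+r_2)\rceil$. The right side of (4.1) is at least $r_1r_2/(r_1+r_2)$, so $\binom{m_0+2}2\ge D$.

Suppose an attainable list has in its span a function $\chi$ with values 0 and 1, with at most $D$ ones in each row and at most $D$ zeros in each column. Choose $\lambda_0=0,\lambda_1,\dots,\lambda_{m_0}$ so that the sums $\lambda_k+\lambda_l$, $k\le l$, are distinct, and put

$$z_k=\chi\exp(\lambda_kj)+(1-\chi)\exp(\lambda_ki).$$

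Then $z_0=1$, and $z_1,\dots,z_{m_0}$ are obtained in $m_0$ steps.

A nontrivial linear combination of $k$ distinct real exponentials has fewer than $k$ real zeros. Hence:

**E**: *Any $k$ exponentials with distinct real exponents span all functions on any set of at most $k$ real numbers.*

Take a cell with $\chi=1$. By **E**, some linear combination of the products $z_kz_l$ equals 1 there and vanishes in the other cells of its row with $\chi=1$. On the rest of the row this combination is constant, and the constant is removed by subtracting a multiple of $1-\chi$. Multiplication by the indicator of the row gives the indicator of the cell. Cells with $\chi=0$ are treated in the same way within their columns. The list is therefore saturating.

It remains to supply $\chi$. If $r_1=r_2$, take $\chi=\{1+(-1)^i(-1)^j\}/2$, which is obtained in two steps. Propositions 3.2 and 3.3 give the last assertion.

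In general, let $s=i/r_1+j/r_2$ and $\vartheta=r_1/(r_1+r_2)$, and let $\chi$ indicate that the fractional part of $s$ is less than $\vartheta$. The fractional parts are equally spaced in each row and each column. So a row has at most $\lceil\vartheta r_2\rceil=D$ ones, and a column has at most $\lceil(1-\vartheta)r_1\rceil=D$ zeros. Moreover,

$$\chi=1-1[s\ge\vartheta]+1[s\ge1]-1[s\ge1+\vartheta].$$

Each of the three indicators can be written as $1[a_i>b_j]$, with negative numbers $a_i,b_j$ such that $a_i\ne b_j$ for all $i,j$. The energy

$$c_\nu\big[\{w_2-\nu^{a_i}(1-w_1)\}^2+\{w_2-\nu^{b_j}w_1\}^2\big]$$

is strictly convex and vanishes at

$$w_1=\frac{\nu^{a_i}}{\nu^{a_i}+\nu^{b_j}}\to1[a_i>b_j],\qquad w_2=\nu^{b_j}w_1\to0.$$

If $c_\nu$ grows fast enough, this shows that the pair $(1[a_i>b_j],0)$ is attainable. The sum of three such energies in separate hidden coordinates gives an attainable list of six scores with $\chi$ in its span. □

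For $r_1=r_2=100$ we find $m_0=9$, which gives the figures quoted in the introduction. For square tables with $r$ rows, $m^*=\sqrt r+O(1)$, against $r-1$ under homogeneity.

**5. Marked graphs with small discrete cliques.** Let $d$ be the largest size of a complete subset of $\Delta$. In the following main result the graph, the numbers of levels and $q$ may all vary.

PROPOSITION 5.1. *Along any sequence of marked graphs and level sets for which $N/R\to\infty$ and $d/n^{1/3}$ is bounded,*

$$m^*\sim\mu=\{(q+1)(q+2)N/R\}^{1/2}.$$

*More precisely, every CG-distribution is explained almost homogeneously by $\{1+o(1)\}\mu$ variables, with the $o(1)$ independent of the distribution, while those explained by fewer than $\mu-q-\frac32$ variables form a null set.*

PROOF. The lower bound is Proposition 2.1, and $q+\frac32=o(\mu)$. In Appendix B we construct, by steps from $(y_\gamma,\ \gamma\in\Gamma)$, a saturating list of length at most $\{1+o(1)\}\mu$. Propositions 3.2 and 3.3 then apply. □

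The condition on $d$ holds for every fixed graph, and for all graphs with bounded discrete cliques. Continuing example 2, we find

$$m^*\sim r\sqrt{2/3}\quad\text{for }r\times r\times r\text{ tables},\qquad m^*\sim\sqrt{2^{n+1}/n}\quad\text{for }n\text{ binary variables}.$$

REMARK 5.2. In example 2, exact homogeneity excludes three-factor interactions for every $m$. Once any relative variation of the covariances is allowed, all positive tables can be reached, and with asymptotically no more variables than under unrestricted variation. Our construction puts no bound on the distances between the conditional means, so this conclusion says nothing about models in which those distances are bounded.

REMARK 5.3. Energies use no edge of $\mathcal G$ with a continuous endpoint. Under the conditions of Proposition 5.1, such edges therefore have no effect on the leading term of $m^*$. The edges between discrete vertices affect it only through $R$.

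We have not determined $m^*$ exactly, and we do not know whether the condition on $d$ can be dropped.

## APPENDIX A

**Labelling the cells.** We divide the table into classes on each of which the local functions span all functions. For suitable choices below, the number of classes will be about $N/R$.

Suppose each level is written as a pair $i_\delta=(c_\delta,j_\delta)$. The *coarse* part $c_\delta$ ranges over the cyclic group $\mathbb Z_{s_\delta}$, and the *fine* part $j_\delta$ has $l_\delta$ values. Either size may be 1. We write $s_a$ and $l_a$ for products over $\delta\in a$, and $N'=s_\Delta l_\Delta$ for the number of cells. We shall repeatedly *enumerate* a collection of such parts, meaning that we number its joint values $0,1,\dots$ in mixed radix. An enumeration is an additive function.

A *shift* is an element $\tau\in\prod_\delta\mathbb Z_{s_\delta}$ whose support $a(\tau)=\{\delta:\tau_\delta\ne0\}$ is complete. Let $\mathcal T$ be the set of shifts, and put

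$$R'=\sum_{\tau\in\mathcal T}l_{a(\tau)}=\sum_{a\text{ complete}}\ \prod_{\delta\in a}(s_\delta-1)l_\delta. \tag{A.1}$$

A *frame* of size $(T,P)$ consists of

1. a function $t:\mathcal I\to\mathbb Z_T$ that is an additive function reduced modulo $T$;
2. for each shift $\tau$, additive functions $\sigma_\tau$ and $\omega_\tau$ with
$$0\le\sigma_\tau\le P-1,\qquad 0\le\omega_\tau\le\frac{l_\Delta}{l_{a(\tau)}TP}-1,$$

such that, for each $\tau$, a cell is determined by $(c,\,j_{a(\tau)},\,t,\,\sigma_\tau,\,\omega_\tau)$.

LEMMA A.1. *Given a frame, put*

$$D=\Big(1+\frac{|\mathcal T|}T\Big)\frac{N'}{PR'}. \tag{A.2}$$

*There are integer functions $\rho,\sigma$ on $\mathcal I$, with $0\le\rho\le D-1$ and $0\le\sigma\le P-1$, such that:*

(i) *on each level set of $t$, the function $\rho$ agrees with an additive function and $\sigma$ agrees with one of the $\sigma_\tau$;*

(ii) *the products of local functions with functions of $(\rho,\sigma)$ span all functions on $\mathcal I$.*

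PROOF. Let $T_\tau=\lfloor(T+|\mathcal T|)\,l_{a(\tau)}/R'\rfloor$. By (A.1), $\sum_\tau T_\tau\ge T$. We can therefore assign distinct pairs $(\tau,k)$, with $0\le k<T_\tau$, to the $T$ values of $t$. Each cell receives the pair assigned to its value of $t$. Let $\operatorname{num}$ enumerate the coarse parts, and define

$$\rho=\operatorname{num}(c-\tau)+s_\Delta(k+T_\tau\omega_\tau),\qquad\sigma=\sigma_\tau.$$

Then (i) holds, and $\rho+1\le s_\Delta T_\tau l_\Delta/(l_{a(\tau)}TP)\le D$.

For (ii), let the cell $i$ have shift $\tau$ with support $a$. Consider the set of cells $i'$ with $i'_a=i_a$ and with the same value of $(\rho,\sigma)$ as $i$. Its indicator is one of the products in (ii).

Let $i'$ belong to this set and have shift $\tau'$. Reducing $\rho$ modulo $s_\Delta$ gives $c'-\tau'=c-\tau$. Since $c'_a=c_a$, we get $\tau'_a=\tau_a$. Thus either $a(\tau')$ strictly contains $a$, or $\tau'=\tau$. In the second case the two cells have the same $c$, $k$ and $\omega_\tau$, and hence the same $t$. They also share $j_a$ and $\sigma_\tau$, so $i'=i$.

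The set therefore consists of $i$ and of cells whose shifts have larger support. By downward induction on $|a|$, the indicator of every cell is in the span. □

## APPENDIX B

**A short saturating list.** Let $m'$ be the least length of a saturating list built by steps from $(y_\gamma,\ \gamma\in\Gamma)$. We must show that $\limsup m'/\mu\le1$ under the conditions of Proposition 5.1.

Suppose instead that $m'/\mu\ge1+\varepsilon$ along a subsequence, for some $\varepsilon>0$. Passing to a further subsequence, we may assume one of the following:

(I) the graph on $\Delta$ is fixed, and each $r_\delta$ is constant or tends to infinity;

(II) $n\to\infty$.

Fix an integer $B\ge2$. All limits below are taken with $B$ fixed.

Deleting levels preserves both (3.2) and saturation. We may therefore add levels before constructing the list. The symbols $N$, $R$ and $\mu$ continue to refer to the original table, and $N'$ and $R'$ to the enlarged one.

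*A block design.* By Wilson (1975), for every $k\ge2$ there are arbitrarily large $v$ for which a set of $v$ points has a system of blocks of size $k$, with each pair of points in exactly one block. If $q+2<B$, fix such a system with $k=q+2$ and $v\ge B$. If $q+2\ge B$, take $v=q+2$ and a single block. In both cases the number of blocks is

$$b=\frac{v(v-1)}{(q+1)(q+2)},$$

and $v\le b(q+2)$. Since $b$ is bounded in terms of $B$, we may assume it constant.

Consider the $q+2$ affine forms

$$1,\qquad y_\gamma\ \ (\gamma\in\Gamma),\qquad 1+\sum_\gamma y_\gamma,$$

counted as two forms when $q=0$. The products of two different members of this list span all polynomials of degree at most two. Indeed, the square of any of the first $q+1$ is its product with the last, minus its products with the others.

Number the blocks $0,\dots,b-1$, and within each block assign the forms bijectively to the points.

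*The scores.* Suppose we have a frame, with $\rho,\sigma,D$ as in Lemma A.1. Suppose we also have disjoint, possibly empty, sets $A_1,\dots,A_B\subseteq\Delta$ such that, with $N_\beta=|\mathcal I_{A_\beta}|$ and $\beta\ne\beta'$,

$$\sigma\text{ takes at most }P/(N_\beta N_{\beta'})\text{ values when }i_{A_\beta}\text{ and }i_{A_{\beta'}}\text{ are fixed.} \tag{B.1}$$

For a point $\alpha$ of the design, let $\zeta_\alpha(i,y)$ be the form assigned to $\alpha$ in block number $\rho(i)\bmod b$, or zero if that block does not contain $\alpha$. Let $M$ be the least positive integer with $B(B-1)M^2\ge\lceil D/b\rceil$, and let $P_\beta=\lceil\sqrt P/N_\beta\rceil$.

Choose sets $\Lambda_{\alpha\beta}$ of $M$ real numbers and sets $\Lambda'_\beta$ of $P_\beta$ real numbers, all these numbers being linearly independent over the rationals. Consider the scores

$$\zeta_\alpha\exp(\lambda\rho+\kappa\sigma)\,u(i_{A_\beta}),\qquad\lambda\in\Lambda_{\alpha\beta},\quad\kappa\in\Lambda'_\beta, \tag{B.2}$$

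where $u$ is an arbitrary function. We claim that a list is saturating if its span contains all of them.

Fix $\alpha\ne\alpha'$. These points lie together in exactly one block, say number $k$, where they carry forms $\xi$ and $\xi'$. Hence

$$\zeta_\alpha\zeta_{\alpha'}=1[\rho\equiv k\bmod b]\,\xi\xi'.$$

Multiply scores (B.2) with indices $(\alpha,\beta,\lambda)$ and $(\alpha',\beta',\lambda')$, where $\beta\ne\beta'$. The sums $\kappa+\kappa'$ take $P_\beta P_{\beta'}\ge P/(N_\beta N_{\beta'})$ distinct values. By (B.1) and **E**, varying $\kappa,\kappa',u,u'$ and taking linear combinations gives

$$\zeta_\alpha\zeta_{\alpha'}\exp\{(\lambda+\lambda')\rho\}$$

times any function of $\sigma$.

Now vary $\beta\ne\beta'$, $\lambda$ and $\lambda'$. The sums $\lambda+\lambda'$ take $B(B-1)M^2$ distinct values, while $\rho$ takes at most $\lceil D/b\rceil$ values in one residue class. By **E** again, we get $\xi\xi'$ times any function of $(\rho,\sigma)$ that vanishes outside the class $\rho\equiv k$.

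As the pair $\alpha,\alpha'$ varies, every block and every pair of its forms occurs. The products of scores therefore span all polynomials of degree at most two in $y$ with coefficients depending on $(\rho,\sigma)$. Lemma A.1(ii) proves the claim.

*The number of steps.* For given $\alpha$ and any real $\lambda,\kappa$, the $T$ functions

$$1[t=t_0]\,\zeta_\alpha\exp(\lambda\rho+\kappa\sigma),\qquad t_0\in\mathbb Z_T, \tag{B.3}$$

are obtained in at most

$$\Omega=nTb(T+b+1)$$

steps. To see this, fix $t_0$ and a block $k$ containing $\alpha$, and start from the form assigned to $\alpha$ in that block. Multiply it in turn by $1[t=t_0]$, by $1[\rho\equiv k]$ and by the exponential. By Lemmas 3.4 and A.1(i), this takes $nT+nb+n$ steps. Summing over $k$ gives (B.3).

In each of the cases (I) and (II) we shall arrange that

(a) for given $(\alpha,\beta,\lambda)$, all the scores (B.2) are eventually obtained in at most $(1+1/B)\sqrt P$ steps;

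(b) $P=o(N/R)$.

There are $vBM$ triples $(\alpha,\beta,\lambda)$, and $M\le[D/\{bB(B-1)\}]^{1/2}+2$. Also $v/(v-1)\le B/(B-1)$, while $q=o(\mu)$ and, by (b), $v\sqrt P=o(\mu)$. Thus (a) and (b) give

$$m'\le q+vBM\Big(1+\frac1B\Big)\sqrt P\le\frac{B+1}{B-1}\{(q+1)(q+2)DP\}^{1/2}+o(\mu). \tag{B.4}$$

*Case (I).* Let $J$ be the set of variables with $r_\delta\to\infty$. If $J$ were complete, we would have $R\ge\prod_{\delta\in J}r_\delta$, and $N/R$ would be bounded. So $J$ contains two nonadjacent vertices $\delta_1,\delta_2$.

Take $s_\delta=B$ for $\delta\in J$, and $s_\delta=r_\delta$, $l_\delta=1$ otherwise. Then $|\mathcal T|$ is constant. Put $T=B|\mathcal T|$ and $P=(B\Omega)^2$. These are constant too, so (b) holds. For $\delta\in J$, increase the number of levels to the next multiple of $BTP$. Then $N'\sim N$, and (A.1) gives $R'\ge(1-1/B)^nR$.

For $k=1,2$, write the fine part of $\delta_k$ as a triple $(t_k,\sigma_k,j'_k)$, where $0\le t_k<T$ and $0\le\sigma_k<P$. Put $t=t_1+t_2\bmod T$. The support of a shift $\tau$ is complete, so it omits some $\delta_k$. Choose such a $k$, put $\sigma_\tau=\sigma_k$, and let $\omega_\tau$ enumerate $j'_k$ together with the fine parts outside $a(\tau)\cup\{\delta_k\}$. The values of $c$, $j_{a(\tau)}$, $\sigma_\tau$ and $\omega_\tau$ determine everything except $t_k$, which is then recovered from $t$. We therefore have a frame.

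Take all $A_\beta$ empty, so that (B.1) holds and $P_\beta=\sqrt P$. For given $(\alpha,\beta,\lambda)$, first obtain the functions (B.3) with $\kappa=0$. Their pairwise products vanish. On each level set of $t$, the function $\exp(\kappa\sigma)$ agrees with a function of a single variable. Each $\kappa\in\Lambda'_\beta$ thus requires just one further step (3.2). The total is at most $\Omega+\sqrt P=(1+1/B)\sqrt P$, which proves (a).

By (A.2) and (B.4),

$$\limsup\frac{m'}\mu\le\frac{B+1}{B-1}\Big(1+\frac1B\Big)^{1/2}\Big(1-\frac1B\Big)^{-n/2}. \tag{B.5}$$

*Case (II).* Let $n_0=\lfloor\sqrt n\rfloor$. We set aside a set $S$ of $(3B+5)n_0$ variables. If $S$ is chosen uniformly at random, it meets a given complete set with probability at most $d|S|/n$, which tends to zero. We can therefore choose $S$ with

$$\sum_{a\text{ complete},\ a\cap S=\varnothing}\ \prod_{\delta\in a}(r_\delta-1)\ge\{1-o(1)\}R. \tag{B.6}$$

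Define

$$(s_\delta,l_\delta)=\begin{cases}(1,\ r_\delta)&\text{if }\delta\in S,\\(r_\delta,\ 1)&\text{if }\delta\notin S\text{ and }r_\delta\le n^4,\\(n^2,\ \lceil r_\delta/n^2\rceil)&\text{otherwise,}\end{cases}$$

adding levels where necessary. Then $N'\le(1+n^{-2})^nN$, so $N'\sim N$. For $\delta\notin S$ we have $(s_\delta-1)l_\delta\ge(1-n^{-2})(r_\delta-1)$. Hence (A.1) and (B.6) give $R'\ge\{1-o(1)\}R$.

Order $S$ by increasing number of levels. Cut it into consecutive sets $A_0,A_1,\dots,A_B,A_{B+1}$ of sizes $n_0,3n_0,\dots,3n_0,4n_0$, and put $T=|\mathcal I_{A_0}|$ and $P=|\mathcal I_{S\setminus A_0}|$. All shifts vanish on $S$. Let $t$ enumerate $i_{A_0}$, let every $\sigma_\tau$ be the same enumeration of $i_{S\setminus A_0}$, and let $\omega_\tau$ enumerate the fine parts outside $S\cup a(\tau)$. This is a frame, and (B.1) holds.

The ordering of $S$ gives, for $1\le\beta\le B$,

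$$T\ge2^{n_0},\qquad N_\beta\ge T^3,\qquad P\ge2^{n_0}N_\beta^2.$$

Since $\Omega=O(nT^2)$, it follows that $\Omega/N_\beta\to0$ and $N_\beta/\sqrt P\to0$.

For given $(\alpha,\beta,\lambda)$ and each $\kappa\in\Lambda'_\beta$, obtain the functions (B.3) and apply Lemma 3.4(iii) to their sum. This yields all the scores (B.2) in at most

$$P_\beta(\Omega+N_\beta)\le(\sqrt P+N_\beta)(1+\Omega/N_\beta)=\{1+o(1)\}\sqrt P$$

steps, which proves (a). By (A.1), $R'\le\prod_{\delta\notin S}s_\delta l_\delta=N'/(TP)$. Thus $P\le N'/(TR')$, which proves (b).

Finally, $|\mathcal T|\le(1+n^5)^d$ and $d\log n=o(n_0)$, so $|\mathcal T|/T\to0$. By (A.2) and (B.4),

$$\limsup\frac{m'}\mu\le\frac{B+1}{B-1}. \tag{B.7}$$

The right sides of (B.5) and (B.7) tend to 1 as $B\to\infty$. For large $B$ they contradict $m'/\mu\ge1+\varepsilon$. This completes the proof of Proposition 5.1. □
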